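\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\kc}{k_{\mathrm{crit}}}
\newcommand{\km}{k_{\mathrm{mix}}}
\newcommand{\err}{\mathrm{err}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lobe Testing via Boundary Flips:\\ The Critical Number of Flips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral embedding of a connectome may reflect the lobes of the brain, or only the fact that nearby regions are wired alike.
One test of this compares the true lobes with copies perturbed by $k$ random boundary flips.
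Its outcome depends on $k$, and we determine how large $k$ may be on a lattice of $N$ regions.
When the latent positions vary smoothly, the $p$-value tends to $1/2$ until $k$ reaches order $N^2/\log^4N$ on a two-dimensional sheet, but only until $k$ reaches order $N^{2/3}$ in a three-dimensional volume.
We find the limiting $p$-value at these critical scales.
Beyond them, the test rejects even for a random dot product graph whose edge probabilities depend on displacement alone.
Below them, it still detects jumps of the latent positions at the lobe boundaries.
The proofs treat the flips as a voter model with conserved lobe sizes, for which we establish an approximate duality.
They also show that the flips never converge to a uniform relabeling: on a sheet, the stationary fraction of neighbors with different labels is smaller by a factor asymptotic to $\pi/\log N$.
\end{abstract}

\section{Introduction}

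Relating the low-rank structure of a connectome to anatomy is a basic step in interpreting it.
Regions of the same lobe are close in space, and close regions tend to have similar connections.
A test that permutes lobe labels freely can therefore reject when the lobes play no role at all.

Tang et al.~\cite[Section~5.2]{tang} address this with a local randomization.
Starting from the true lobes, they make $k$ random flips, each of which exchanges the labels of two regions on a lobe boundary.
The $p$-value is the probability that the perturbed lobes cluster the estimated latent positions better than the true ones do.
In their human data it falls below $0.05$ once $k$ exceeds $7$, and it keeps falling as the lobes lose their contiguity.
This leaves open when a small $p$-value is evidence about the lobes and when it only records that $k$ was large.
We ask how many flips the test can use before geometry alone makes it reject.

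The general difficulty is well known in neuroimaging.
It motivates rotation tests~\cite{spin} and other spatial null models, which have been compared by simulation~\cite{markello}.
It also motivates criteria for parcellations that separate a boundary from smooth variation~\cite{zhi}.
In redistricting, single-site flips are known to produce very irregular shapes~\cite{deford}.
We know of no earlier theory for the test of~\cite{tang}.

There are general guarantees for tests that run a Markov chain from the observed state~\cite{besag,chikina,barber}, and they need no mixing.
They do require the null distribution to be stationary for the chain.
That fails here: Theorem~\ref{thm:long} shows that under every stationary law of the flips the boundaries are far longer than those of the lobes.
The test has to be studied away from equilibrium.

Our starting point is that one flip consists of two simultaneous updates of the voter model.
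For the ordinary voter model, duality with coalescing random walks~\cite{liggett}, the hydrodynamic limit~\cite{presutti}, and the logarithmic decay of disagreement in the plane~\cite{frachebourg} are classical, and the blurring of interfaces is described in~\cite{dornic}.
The closest work to ours is~\cite{caccioli}, which studies voter dynamics with a conservation law and reports from simulations that a globally conserved variant also coarsens logarithmically.
Pairing the updates destroys the exact duality.
We show that enough of it survives to give the distribution of the boundary along each interface, and from this the law of the test statistic.

The answer depends strongly on the spatial dimension.
On a sheet, which idealizes a cortical atlas, nearly $N^2$ flips are harmless.
In a volume, which idealizes a whole-brain atlas, the test fails once the number of flips is large compared with the number of boundary regions.

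\section{Spatial Connectome Models}

\subsection{Regions and Lobes}

Fix a spatial dimension $D\in\{2,3\}$.
The regions are the $N=n^D$ vertices of $V=(\Z/n\Z)^D$, and $x\sim y$ means that $x$ and $y$ are nearest neighbors.
Region $x$ sits at $x/n$ in the unit torus $\T^D$.
Limits are taken as $n\to\infty$.

The lobes $\Omega_1,\dots,\Omega_K$, with $K\ge2$, are fixed.
Each is a finite union of $D$-dimensional convex polytopes, and these polytopes tile $\T^D$.
Lobe $a$ has volume $\rho_a>0$.
The interface $\Gamma_{ab}$ is the $(D-1)$-dimensional part of the common boundary of $\Omega_a$ and $\Omega_b$, with unit normal $\nu$ pointing into $\Omega_b$.
The total surface measure of the interfaces is $|\Gamma|$.
A point on a boundary is assigned to the lobe it enters when moved slightly in a fixed direction parallel to no face.
The true label $l^{(0)}(x)$ is the lobe of $x/n$.

\subsection{Smooth Latent Fields}

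Region $x$ has latent position $X(x/n)$, for a bounded field $X:\T^D\to\R^d$.
The test is applied to estimates $\hat X_x$, such as the adjacency spectral embedding of a mean graph.
We condition on these estimates and write
\[
\err=\min_{O\text{ orthogonal}}\ \max_{x\in V}\|O\hat X_x-X(x/n)\|.
\]
Define the potentials
\[
F_a(u)=\int_{\Omega_a}\|u-X(y)\|\,dy,\qquad f_a=F_a\circ X,\qquad g_{ab}=f_a-f_b .
\]

\begin{definition}[Smooth Model]\label{def:smooth}
The field $X$ is $C^1$, each level set $\{X=u\}$ has volume zero, some $g_{ab}$ is not constant on $\Gamma_{ab}$, and $\err=o(n^{-(D-1)/2})$.
The model is \emph{homogeneous} if, in addition, $\|X(x)-X(y)\|$ depends only on $x-y$.
\end{definition}

The tolerance on $\err$ is $N^{-1/4}$ on a sheet and $N^{-1/3}$ in a volume.
For comparison, the known row-wise error bounds for the embedding of a dense random dot product graph (RDPG) are of order $N^{-1/2}$ up to logarithms~\cite{lyzinski,rubin}.

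The level set condition makes each convex function $F_a$ differentiable, so $f_a$ is $C^1$.
Two numbers will describe the test, a flux and a variance:
\[
J=\sum_{a<b}\int_{\Gamma_{ab}}\nabla g_{ab}\cdot\nu\,dS,
\qquad
\sigma^2=\frac1{|\Gamma|}\sum_{a<b}\min_{c\in\R}\int_{\Gamma_{ab}}(g_{ab}-c)^2\,dS>0 .
\]

\subsection{Latent Fields with Jumps}

\begin{definition}[Jump Model]\label{def:jump}
There are Lipschitz maps $X^a:\T^D\to\R^d$ with $X=X^a$ on lobe $a$, and $\err\to0$.
The functions
\[
I_{ab}=(F_a-F_b)\circ X^b-(F_a-F_b)\circ X^a
\]
satisfy $I_{ab}\ge0$ on $\Gamma_{ab}$ and $\sum_{a<b}\int_{\Gamma_{ab}}I_{ab}\,dS>0$.
\end{definition}

In words, crossing from lobe $a$ to lobe $b$ moves the latent position abruptly toward the positions in $b$, relative to those in $a$.

\section{The Flip Test}

\subsection{Statistic and Flips}

For a labeling $l$, let $T(\hat X,l)$ be the mean of $\|\hat X_x-\hat X_y\|$ over distinct pairs with equal labels, minus its mean over pairs with different labels.
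Algorithm~\ref{algo:flip} is the flip of~\cite[Appendix~A.4]{tang}, with a convention added for the case in which no second pair exists.
It preserves the lobe sizes and does not enforce contiguity.

\begin{algorithm}[H]
\caption{One flip of a labeling $l$.}
\label{algo:flip}
\begin{algorithmic}[1]
\STATE Draw $(i,j)$ uniformly from the ordered pairs with $i\sim j$ and $l(i)\ne l(j)$; put $a=l(i)$ and $b=l(j)$;
\STATE Draw $(i',j')$ uniformly from the pairs with $i'\sim j'$, $l(i')=a$, $l(j')=b$, $i'\ne i$ and $j'\ne j$; if there is none, return $l$ unchanged;
\STATE $l(j)\leftarrow a$ and $l(i')\leftarrow b$.
\end{algorithmic}
\end{algorithm}

Let $l^{(k)}$ be the result of $k$ successive flips from $l^{(0)}$.
The $p$-value is
\[
p_k=\Pr\{T(\hat X,l^{(k)})<T(\hat X,l^{(0)})\},
\]
where the probability is over the flips.
Since the lobe sizes are fixed, $T$ is an increasing affine function of
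\[
\hat W(l)=\sum_{x,y\in V}\mathbf 1\{l(x)=l(y)\}\,\|\hat X_x-\hat X_y\| .
\]

\subsection{The Clock}

Let $B(l)$ be the number of unordered neighboring pairs with different labels.
The natural time scale is the one in which flips occur at rate $B(l)$.
To convert a number of flips into a time, let $Y$ be a walk on $\Z^D$ that jumps to each neighbor at rate $2$ and is absorbed at the origin.
Writing $\Ex_y$ for a start at $y$, put
\begin{align*}
\beta(s,\nu)&=\sum_{y\sim0}\Ex_y(Y_s\cdot\nu)_+,\\
\psi(t)&=\int_0^t\sum_{a<b}\int_{\Gamma_{ab}}\beta(s,\nu)\,dS\,ds,\\
v(t)&=2\int_0^t\sum_{a<b}\min_{c\in\R}\int_{\Gamma_{ab}}(g_{ab}-c)^2\beta(s,\nu)\,dS\,ds .
\end{align*}
For $k=k_n$ flips, define $t=t_n$ by $n^{D-1}\psi(t)=k$.

\section{Theoretical Results}\label{sec:theory}

There are two scales for $k$.
The test changes its behavior at $\kc$, and the lobes dissolve macroscopically at $\km$.
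\begin{center}
\begin{tabular}{lcc}
\toprule
 & $\kc$ & $\km$\\
\midrule
Sheet ($D=2$) & $N^2/\log^4N$ & $N^2/\log N$\\
Volume ($D=3$) & $N^{2/3}$ & $N^{5/3}$\\
\bottomrule
\end{tabular}
\end{center}
All proofs are in Appendix~\ref{app:proofs}.

\subsection{Smooth Fields}

\begin{lemma}\label{lm:main}
In the smooth model, if $k\to\infty$ and $k=o(\km)$, then
\[
\frac{\hat W(l^{(k)})-\hat W(l^{(0)})}{2N}
=n^{D-2}\,t\,(J+o_P(1))+\sqrt{n^{D-1}v(t)}\;\Xi_n,
\]
where $\Xi_n$ converges in distribution to a standard normal variable.
\end{lemma}

\begin{theorem}\label{thm:smooth}
In the setting of Lemma~\ref{lm:main}, suppose that $k/\kc\to\theta\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If $\theta=0$, then $p_k\to1/2$.
\item[(b)] If $0<\theta<\infty$, then $p_k\to\Phi(-Jz_D(\theta))$, where $\Phi$ is the standard normal distribution function and
\[
z_2(\theta)=\frac{\theta^{1/6}}{\sqrt2\,\sigma}\left(\frac{3}{8\sqrt{2\pi}\,|\Gamma|}\right)^{2/3},
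\qquad
z_3(\theta)=\frac{\psi^{-1}(\theta)}{\sqrt{v(\psi^{-1}(\theta))}} .
\]
The function $z_3(\theta)$ is within constant factors of $\min(\theta^{1/2},\theta^{1/6})$.
\item[(c)] If $\theta=\infty$, then $p_k\to0$ when $J>0$, and $p_k\to1$ when $J<0$.
\end{enumerate}
\end{theorem}

Part (a) holds for each smooth field, so it needs no probability model for $X$ and no stationarity.
Below $\kc$ the test is asymptotically conservative at every level less than $1/2$.

The thresholds come from a comparison of bias and noise.
The flips blur each interface into a layer of width about $\sqrt t$, which shifts the statistic by $n^{D-2}tJ$, while the noise has order $\sqrt k$.
In a volume these balance when $t$ is of order one, so that the layer is a few regions thick.
On a sheet they balance only when the layer is about $n/\log n$ regions thick.
By then the boundary has grown from order $\sqrt N$ pairs to order $N/\log^2N$.
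Thus a ragged boundary does not by itself show that too many flips were used.

\subsection{Fields with Jumps}

\begin{theorem}\label{thm:jump}
In the jump model, if $k\to\infty$ and $k=o(\km)$, then $p_k\to0$.
\end{theorem}

For $1\ll k\ll\kc$, the test therefore separates the two models with both errors tending to zero.
The choice $k=\lceil\sqrt N\,\rceil$ lies in this window in both dimensions.

\subsection{Long Runs}

\begin{theorem}\label{thm:long}
\begin{enumerate}
\item[(a)] In the smooth model, if $k/\km\to\infty$, then $T(\hat X,l^{(k)})\to0$ in probability.
\item[(b)] In the homogeneous smooth model, $J>0$, and $p_k\to0$ for every sequence with $k/\kc\to\infty$.
\item[(c)] Let $l$ be drawn from any stationary law of the flip chain on labelings with the lobe sizes of $l^{(0)}$.
The fraction of neighboring pairs with different labels satisfies
\[
\frac{B(l)}{DN}=(1+o_P(1))\Big(1-\sum_a\rho_a^2\Big)\times
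\begin{cases}\pi/\log N,&D=2,\\ \gamma_\infty,&D=3,\end{cases}
\]
where $\gamma_\infty=0.659\ldots$ is the escape probability of simple random walk on $\Z^3$.
\end{enumerate}
\end{theorem}

By (a), a very long run rejects whenever the observed statistic has a negative limit, just as the unrestricted permutation test does.
The two null distributions nevertheless remain different, since uniform relabeling gives the limiting fraction $1-\sum_a\rho_a^2$ in (c).

\section{Application to Two Random Dot Product Graphs}

First consider a connectome determined by geometry alone.
Take
\[
X(x)=(2D)^{-1/2}\big(\sqrt D,\cos2\pi x_1,\sin2\pi x_1,\dots,\cos2\pi x_D,\sin2\pi x_D\big).
\]
This is an RDPG of rank $2D+1$ with edge probabilities
\[
X(x)^\top X(y)=\frac12+\frac1{2D}\sum_{r=1}^D\cos2\pi(x_r-y_r).
\]
Let $\Omega_1=[-1/4,1/4]^D$, and let $\Omega_2$ be the rest of the torus.
The field is injective and homogeneous, and $g_{12}$ equals $2f_1$ minus a constant.
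The distance $\|X(x)-X(y)\|$ increases strictly with each coordinate's circular distance.
Hence $f_1$ is larger at a corner of $\Omega_1$ than at the center of a face, and Definition~\ref{def:smooth} applies to any estimates with the stated accuracy.
The graph carries no information about the lobes.
Yet, among sequences $k\to\infty$, we have $p_k\to0$ if and only if $k/\kc\to\infty$.
So the range in Theorem~\ref{thm:smooth}(a) cannot be enlarged.

Next consider a stochastic blockmodel whose blocks are the lobes, so that the $X^a$ are distinct constant vectors.
Then $F_a(u)=\rho_a\|u-X^a\|$ and $I_{ab}=(\rho_a+\rho_b)\|X^a-X^b\|>0$.
Theorem~\ref{thm:jump} applies.
It still applies after a sufficiently small smooth field is added to the latent positions.

\section{Discussion}

The flip test has a range of $k$ in which it removes the effect of smooth spatial variation and keeps its power against boundaries.
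Within that range it is a test for a discontinuity.
It will not detect a dependence on the lobes that leaves the latent field smooth.
The range is much shorter in a volume than on a sheet, so a number of flips suited to one kind of atlas need not suit the other.

Our results are asymptotic and assume a regular lattice.
They neither confirm nor refute the findings of~\cite{tang}, whose atlases for this test have $70$ and $296$ regions.
We have not treated irregular meshes, fields that are only H\"older continuous, or the chain that forbids flips which disconnect a lobe.
The last of these is no longer close to a voter model and would need a different method.

\appendix

\section{Proofs of the Theoretical Results}\label{app:proofs}

\subsection{Outline}

Run the flips in continuous time at rate $B(l)$, and write $l_s$ for the labeling at time $s$ and $B_s=B(l_s)$.
If $\tau$ is the time of the $k$th flip, then $l_\tau=l^{(k)}$.
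Let $\eta^a_s$ be the indicator of $\{x:l_s(x)=a\}$, and let $\ip{h}{\eta}=\sum_xh(x)\eta(x)$.

Lemmas~\ref{lm:walk} and~\ref{lm:count} collect estimates for random walks and for lattice points near an interface.
Lemma~\ref{lm:gen} compares the flips with the voter model.
Lemma~\ref{lm:boundary} then gives a law of large numbers for the boundary, which determines both $\tau$ and the variance of the statistic.
Lemma~\ref{lm:fluct} shows that $\eta^a_s$ follows the heat equation up to a martingale, which determines the bias.

Constants $C$, and those implicit in $\asymp$, may depend on the lobes, the field and a fixed test function $\phi$.

\subsection{Proof Details}

Let $Z$ be the walk from the origin that jumps to each neighbor at rate $1$, with generator $\Delta$, kernel $q_s$ and semigroup $Q_s$.
It has $\mathrm{Cov}(Z_s)=2sI$ and $\Ex|Z_s|^4\le C(s+s^2)$.
Uniformly over unit vectors $\nu$,
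\begin{equation}\label{eq:Z}
\Ex|Z_s|\asymp\Ex(Z_s\cdot\nu)_+\asymp\min(s,\sqrt s).
\end{equation}
We use the standard bound $\sum_x|q_s(x+y)-q_s(x)|\le C|y|/\sqrt{1+s}$.
With $\|\nabla h\|=\max_{x\sim y}|h(x)-h(y)|$, it gives
\begin{equation}\label{eq:smooth}
\|\nabla Q_sh\|\le\frac{C\|h\|_\infty}{\sqrt{1+s}},\qquad
\|\Delta Q_sh\|_\infty\le\frac{C\|\nabla h\|}{\sqrt{1+s}} .
\end{equation}

Start $Y$ at a neighbor of the origin and let $\gamma(s)=\Pr(Y_s\ne0)$.
As $s\to\infty$, $\gamma(s)\sim\pi/\log s$ for $D=2$ and $\gamma(s)\to\gamma_\infty$ for $D=3$~\cite{dvoretzky}.
In particular $\int_0^s\gamma\le Cs\gamma(s)$.
Put $w(s)=\sqrt{1+s}\,\gamma(s)$, and note that $w(2s)\asymp w(s)$.

\begin{lemma}\label{lm:walk}
\begin{enumerate}
\item[(a)] $\Ex\sup_{r\le s}|Y_r|^2\le C(1+s)\gamma(s)$ and $\Ex|Y_s|\le Cw(s)$.
\item[(b)] As $s\to\infty$, the law of $Y_s$ given $Y_s\ne0$ is within $o(1)$ of $q_{2s}$ in total variation.
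\item[(c)] $\beta(s,\nu)$ is nondecreasing in $s$. Uniformly in $\nu$, we have $\beta(s,\nu)\asymp w(s)$, and $\beta(s,\nu)\sim2D\gamma(s)\sqrt{2s/\pi}$ as $s\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The walk $Y$ is a martingale with $\Ex|Y_s|^2=1+4D\int_0^s\gamma$.
The inequalities of Doob and Cauchy--Schwarz give (a).

For (b), put $r=s/\log s$, so that $\gamma(s)/\gamma(r)\to1$.
Given $Y_r\ne0$, absorption during $[r,s]$ has probability $o(1)$.
The law in question is therefore within $o(1)$ of the convolution of $q_{2(s-r)}$ with the law of $Y_r$ given $Y_r\ne0$.
That conditional law has first absolute moment $O(\sqrt r)$, and so does $q_{2r}$.
Hence the convolution and $q_{2s}$ are both within $O(\sqrt{r/s})$ of $q_{2(s-r)}$.

For (c), $(Y_s\cdot\nu)_+$ is a submartingale and $\beta(0,\nu)=\|\nu\|_1\ge1$.
Given $Y_s\ne0$, the vector $Y_s/\sqrt s$ converges to $\mathcal N(0,4I)$ by (b), and has bounded second moment by (a).
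This gives the asymptotic formula, and with it the two-sided bound.
\end{proof}

For $a\ne b$ and $z\in\Z^D$, let $\Lambda_{ab}(z)=\{x\in V:l^{(0)}(x)=a,\ l^{(0)}(x+z)=b\}$.

\begin{lemma}\label{lm:count}
We have $|\Lambda_{ab}(z)|\le Cn^{D-1}|z|$.
For continuous $\phi$ on $\T^D$ and $\epsilon>0$, there is $\delta>0$ such that, for large $n$ and all $|z|\le\delta n$,
\[
\Big|\sum_{x\in\Lambda_{ab}(z)}\phi(x/n)-n^{D-1}\int_{\Gamma_{ab}}\phi\,(z\cdot\nu)_+\,dS\Big|\le\epsilon n^{D-1}|z| .
\]
\end{lemma}

\begin{proof}
Join each $x$ to $x+z$ by a translate of one lattice path of length $\|z\|_1$.
If $x\in\Lambda_{ab}(z)$, its path crosses one of the $O(n^{D-1})$ boundary edges of $l^{(0)}$.
Each edge lies on at most $\|z\|_1$ of the paths, which proves the first bound.

The same argument shows that, for large $n$ and $|z|\le\epsilon'n$, points within distance $\epsilon'$ of the faces of dimension at most $D-2$ contribute $O(\epsilon'n^{D-1}|z|)$ to the sum.
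Their contribution to the integral term obeys the same bound.
By a partition of unity, it remains to consider $\phi$ supported inside a ball in which $\Omega_a$ and $\Omega_b$ are complementary half-spaces.
For the other pieces of the partition, both terms vanish when $\delta$ is small.

If $z\cdot\nu\le0$, both terms again vanish.
Otherwise the sum equals $\sum_x\phi(x/n)(\eta_0^a(x)-\eta_0^a(x+z))$.
Telescope this along the path.
Each lattice line transverse to the face crosses it once, so a unit step $y$ contributes a Riemann sum for $n^{D-1}\int_{\Gamma_{ab}}\phi\,(y\cdot\nu)\,dS$, with the argument of $\phi$ shifted by $O(\delta)$.
A step parallel to the face contributes zero.
Adding the $\|z\|_1$ steps proves the claim.
\end{proof}

Let $\mathcal L$ be the generator of $l_s$.
Let $\mathcal V$ be the generator of the voter model, in which each region copies each neighbor at rate $1$.
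Write $E_{ab}=\{(i,j):i\sim j,\ l(i)=a,\ l(j)=b\}$ and $B_{ab}=|E_{ab}|$.

For $a<b$ and pairs $e=(i,j)$ and $e'=(i',j')$ in $E_{ab}$, consider the move $l(j)\leftarrow a$, $l(i')\leftarrow b$.
Algorithm~\ref{algo:flip} makes it by drawing $(i,j)$ and then $(i',j')$, or by drawing $(j',i')$ and then $(j,i)$.
Each ordered pair is drawn first at rate $1/2$.
So the move indexed by $(e,e')$ has rate
\[
r(e,e')=\frac12\Big(\frac1{B_{ab}-\deg e}+\frac1{B_{ab}-\deg e'}\Big)
\]
if $e$ and $e'$ share no vertex, and rate zero otherwise.
Here $\deg e\le4D$ counts the members of $E_{ab}$ that meet $e$, including $e$ itself.
It follows that
\begin{equation}\label{eq:rates}
r(e,e')=r(e',e),\qquad r(e,e')\le\frac{C}{B_{ab}},\qquad
\sum_{e,e'\in E_{ab}}\Big|r(e,e')-\frac1{B_{ab}}\Big|\le C .
\end{equation}

\begin{lemma}\label{lm:gen}
The following hold at every labeling.
\begin{enumerate}
\item[(a)] $|\mathcal L\ip{h}{\eta^a}-\ip{\Delta h}{\eta^a}|\le C\|\nabla h\|$.
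\item[(b)] Let $G(l)=\sum_{x\ne y}\chi(x,y)\eta^a(x)\eta^b(y)$, where all row and column sums of $|\chi|$ are at most $L$.
Then a flip changes $G$ by at most $4L$, and $|\mathcal LG-\mathcal VG|\le CL$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any function $G$ and a boundary pair $e=(i,j)$, let $G^+(e)$ be the change in $G$ when $j$ copies $i$, and $G^-(e)$ the change when $i$ copies $j$.
Then $\mathcal VG=\sum_e(G^+(e)+G^-(e))$, with each boundary pair oriented toward its larger label.
The move $(e,e')$ changes $G$ by $G^+(e)+G^-(e')+G''(j,i')$, where $G''$ is a mixed second difference.
Put $\bar r(e)=\sum_{e'}r(e,e')$.
By the symmetry of $r$,
\[
\mathcal LG-\mathcal VG=\sum_e(\bar r(e)-1)(G^+(e)+G^-(e))+\sum_{e,e'}r(e,e')G''(j,i'),
\]
and $\sum_e|\bar r(e)-1|\le C$ by \eqref{eq:rates}.

In (a), $G''=0$, $|G^+(e)+G^-(e)|\le\|\nabla h\|$ and $\mathcal VG=\ip{\Delta h}{\eta^a}$.

In (b), changing one label changes $G$ by at most $2L$, and $|G''(j,i')|\le|\chi(j,i')|+|\chi(i',j)|$.
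Each vertex $i'$ belongs to at most $2D$ pairs, so $\sum_{e'}|G''(j,i')|\le4DL$ for each $e$.
The second bound in \eqref{eq:rates} completes the proof.
\end{proof}

For continuous $\phi$, let $\mu^{ab}_s(\phi)=\sum_{(i,j)\in E_{ab}(l_s)}\phi(i/n)$.

\begin{lemma}\label{lm:boundary}
\begin{enumerate}
\item[(a)] From any initial labeling, $\Ex B_s\le CN\gamma(\min(s,n^2))$ for all $s$.
\item[(b)] Start from $l^{(0)}$ and let $s_n=o(n^2)$. Uniformly for $s\le s_n$, we have $\Ex B_s\le Cn^{D-1}w(s)$ and
\[
\Ex\Big|\mu_s^{ab}(\phi)-n^{D-1}\int_{\Gamma_{ab}}\phi\,\beta(s,\nu)\,dS\Big|=o(n^{D-1}w(s)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S^i,S^j$ be coalescing walks on $V$ with generator $\Delta$, started at $i$ and $j$.
Summing over ordered pairs, put
\[
\Psi_s(l)=\sum_{i\sim j}\phi(i/n)\Pr\{l(S^i_s)=a,\ l(S^j_s)=b\}.
\]
Voter duality~\cite[Chapter~V]{liggett} says that $\partial_s\Psi_s=\mathcal V\Psi_s$.
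Only walks that have not met contribute, and they avoid meeting with probability at most $\gamma(s)$.
By translation invariance, $\Psi_s$ has the form in Lemma~\ref{lm:gen}(b) with $L=2D\|\phi\|_\infty\gamma(s)$.
Dynkin's formula for $r\mapsto\Psi_{s-r}(l_r)$ now gives the approximate duality
\begin{equation}\label{eq:dual}
\mu_s^{ab}(\phi)=\Psi_s(l_0)+O(s\gamma(s))+\mathcal M,
\qquad
\Ex\mathcal M^2\le C\int_0^s\gamma(s-r)^2\,\Ex B_r\,dr,
\end{equation}
with $\Ex\mathcal M=0$.
Since $|\Psi_s|\le CN\gamma(s)$, this proves (a) for $s\le n^2$.
The Markov property extends it to larger $s$.

For (b), lift the two walks to $\Z^D$ as $i+Z$ and $i+Z+Y$.
The lifted pair can fail to coalesce at the same time as the pair on $V$ only if $|Y|$ reaches $n$.
By Lemma~\ref{lm:walk}(a),
\begin{equation}\label{eq:lift}
\Psi_s(l_0)=\sum_{y\sim0}\Ex_y\sum_{x\in\Lambda_{ab}(Y_s)}\phi\Big(\frac{x-Z_s}{n}\Big)+O\big(n^{D-2}(1+s)\gamma(s)\big).
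\end{equation}
The deterministic errors in \eqref{eq:dual} and \eqref{eq:lift} are $o(n^{D-1}w(s))$.
Lemmas~\ref{lm:walk}(a) and~\ref{lm:count} therefore give $\Ex B_s\le Cn^{D-1}w(s)$.
Since $w$ is comparable to a nondecreasing function, it follows that
\[
\Ex\mathcal M^2\le Cn^{D-1}w(s)\,s\gamma(s)=o\big((n^{D-1}w(s))^2\big).
\]

It remains to evaluate the main term of \eqref{eq:lift}.
The walk $Z$, stopped when $Y$ is absorbed, has second moment $2D\int_0^s\gamma$ at time $s$.
So the event $\{Y_s\ne0,\ |Y_s|+|Z_s|>\delta n\}$ has probability at most $C(1+s)\gamma(s)/(\delta n)^2$.
By Cauchy--Schwarz, it contributes at most $C(1+s)\gamma(s)/(\delta n)=o(w(s))$ to $\Ex|Y_s|$.
Off this event, apply Lemma~\ref{lm:count} and the uniform continuity of $\phi$.
The resulting error is at most $C\epsilon n^{D-1}\Ex|Y_s|$, where $\epsilon\to0$ as $\delta\to0$.
\end{proof}

From here through the proof of Theorem~\ref{thm:jump}, the chain starts from $l^{(0)}$, with $k\to\infty$ and $k=o(\km)$.
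By Lemma~\ref{lm:walk}(c),
\[
k\asymp n^{D-1}t\,w(t),\qquad \km\asymp n^{D+2}\gamma(n^2),
\]
so $t=o(n^2)$.
Put $m_n=n^{D-1}\min(t,\sqrt t)$.
The ratio $m_n^2/k$ is of order $k\asymp n^{D-1}t$ when $t\le1$, and of order $n^{D-1}/w(t)$ when $t\ge1$.
Hence
\begin{equation}\label{eq:m}
m_n=o(N),\qquad \sqrt k=o(m_n),\qquad m_n\le Cn^{(D-1)/2}\sqrt k .
\end{equation}
Let $\zeta_s^a=\eta^a_s-Q_s\eta_0^a$, and let $\mathcal M_s^a(h)$ be the martingale part of $\ip{h}{\eta^a_s}$.

\begin{lemma}\label{lm:fluct}
\begin{enumerate}
\item[(a)] $\tau/t\to1$ in probability.
\item[(b)] Write $\ip{h}{\zeta_s^a}=\mathcal M^a_s(h)+R_s$. Uniformly in $h$,
\[
\Ex\sup_{s\le2t}\mathcal M_s^a(h)^2\le Ck\|h\|_\infty^2,\qquad
\Big(\Ex\sup_{s\le2t}R_s^2\Big)^{1/2}\le o(n^{D-1}t)\,\|\nabla h\| .
\]
\item[(c)] If $\|h\|_\infty\le C$ and $\sum_{x\sim y}|h(x)-h(y)|\le Cn^{D-1}$, then $\sup_{s\le2t}|\ip{h}{\zeta_s^a}|=o_P(m_n)$.
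\item[(d)] The number $H$ of regions with $l_\tau(x)\ne l_0(x)$ is $O_P(m_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $s\le2t$, the number of flips by time $s$ differs from $\int_0^sB_r\,dr$ by a martingale of variance $O(k)$.
By Lemma~\ref{lm:boundary}(b), that number is $n^{D-1}\psi(s)+o_P(k)$.
The function $\psi$ is convex and vanishes at zero, so $\psi((1+\epsilon)t)\ge(1+\epsilon)\psi(t)$ and $\psi((1-\epsilon)t)\le(1-\epsilon)\psi(t)$.
This proves (a).

(b) The martingale has jumps at most $2\|h\|_\infty$, and flips occur at rate $B_s$, so the first bound is Doob's inequality.
By Lemma~\ref{lm:gen}(a),
\[
R_s=\int_0^s\big(\ip{\Delta h}{\zeta^a_r}+O(\|\nabla h\|)\big)\,dr .
\]
For fixed $r\le2t$, apply Dynkin's formula to $u\mapsto\ip{Q_{r-u}\Delta h}{\eta^a_u}$.
By Lemma~\ref{lm:gen}(a) and \eqref{eq:smooth}, $\ip{\Delta h}{\zeta_r^a}$ equals $O(\sqrt r\,\|\nabla h\|)$ plus a centered term of variance at most
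\[
C\|\nabla h\|^2\int_0^r\frac{\Ex B_u}{1+r-u}\,du\le C\|\nabla h\|^2n^{D-1}w(t)\log(2+t).
\]
In both dimensions $w(t)\log(2+t)=o(n^{D-1})$ and $\sqrt t=o(n^{D-1})$.
Integrating over $r$ proves (b).

(c) Split $h=(h-Q_{\epsilon t}h)+Q_{\epsilon t}h$, with $0<\epsilon<1$.
Telescoping along paths and using \eqref{eq:Z},
\[
\|h-Q_{\epsilon t}h\|_1\le Cn^{D-1}\Ex|Z_{\epsilon t}|\le C\sqrt\epsilon\,m_n .
\]
This bounds the contribution of the first part, because $|\zeta_s^a|\le1$.
By (b) and \eqref{eq:smooth}, the second part contributes $O_P(\sqrt k)+o_P(n^{D-1}t/\sqrt{1+\epsilon t})$, which is $o_P(m_n)$ for fixed $\epsilon$.
Now let $\epsilon\to0$.

(d) We have $H=\sum_a\ip{\eta_0^a}{\eta_0^a-Q_\tau\eta_0^a}-\sum_a\ip{\eta_0^a}{\zeta_\tau^a}$.
On $\{\tau\le2t\}$ the first sum is $O(m_n)$, by Lemma~\ref{lm:count} and \eqref{eq:Z}.
Part (c) applies to the second.
\end{proof}

We now expand the statistic.
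Put $\kappa(x,y)=\|X(x/n)-X(y/n)\|$ and
\[
F_{a,n}(u)=\frac1N\sum_y\eta_0^a(y)\|u-X(y/n)\|,\qquad f_{a,n}(x)=F_{a,n}(X(x/n)).
\]
Let $\xi^a=\eta^a_\tau-\eta^a_0$.
At most $2NH$ ordered pairs enter or leave the sum defining $\hat W$, so
\begin{equation}\label{eq:expand}
\begin{split}
\frac{\hat W(l_\tau)-\hat W(l_0)}{2N}
={}&\sum_a\ip{f_{a,n}}{\xi^a}
+\frac1{2N}\sum_a\sum_{x,y}\kappa(x,y)\xi^a(x)\xi^a(y)\\
&+O(\err H).
\end{split}
\end{equation}
We also need an identity for the heat flow.
For functions $h_1,\dots,h_K$ on $V$, with $h_{ab}=h_a-h_b$,
\begin{equation}\label{eq:drift}
\sum_a\ip{h_a}{Q_s\eta_0^a-\eta_0^a}
=\Ex\sum_{a<b}\ \sum_{x\in\Lambda_{ab}(Z_s)}\big(h_{ab}(x+Z_s)-h_{ab}(x)\big).
\end{equation}
Indeed, the left side is $\Ex\sum_{a\ne b}\sum_{x\in\Lambda_{ab}(Z_s)}h_{ba}(x)$.
The terms $(a,b)$ and $(b,a)$ combine because $Z_s$ is symmetric and $\Lambda_{ba}(-z)=\Lambda_{ab}(z)+z$.
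Write $\mathcal D(s)$ for the quantity \eqref{eq:drift} with $h_a=f_{a,n}$.

\begin{proof}[Proof of Lemma~\ref{lm:main}]
\emph{The bias.}
The convex functions $F_{a,n}$ converge pointwise to the differentiable convex function $F_a$.
Their subgradients therefore converge to $\nabla F_a$ uniformly on compact sets~\cite[Theorem~24.5]{rockafellar}.
Thus $(F_{a,n}-F_a)\circ X$ has supremum norm and Lipschitz constant $o(1)$.
Each summand of $\mathcal D(s)$ is consequently $O(|Z_s|/n)$, and equals
\[
n^{-1}\big(Z_s\cdot\nabla g_{ab}(x/n)+o(|Z_s|)\big)
\]
as $n\to\infty$ and $|Z_s|/n\to0$.
For $s\le2t$ and fixed $\delta$,
\[
\Ex\big[|Z_s|^2;\,|Z_s|>\delta n\big]\le C(s+s^2)/(\delta n)^2=o(s).
\]
By symmetry, $\Ex[(Z_s\cdot u)(Z_s\cdot\nu)_+]=s\,u\cdot\nu$ for every vector $u$.
Lemma~\ref{lm:count} now gives $\mathcal D(s)=n^{D-2}s(J+o(1))$, uniformly for $s\le2t$.
Since $\|\nabla f_{a,n}\|\le C/n$, Lemma~\ref{lm:fluct}(a,b) yields
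\[
\sum_a\ip{f_{a,n}}{\xi^a}=n^{D-2}t(J+o_P(1))+\mathcal M_\tau,
\qquad \mathcal M_s=\sum_a\mathcal M_s^a(f_{a,n}).
\]

\emph{The noise.}
The move $(e,e')$ makes $\mathcal M$ jump by $g_{ab}(i/n)-g_{ab}(i'/n)+o(1)$, uniformly.
By \eqref{eq:rates}, the predictable quadratic variation satisfies
\[
\frac{d}{ds}\langle\mathcal M\rangle_s
=2\sum_{a<b}\min_c\mu_s^{ab}\big((g_{ab}-c)^2\big)+o(1)B_s+O(1).
\]
The minimum may be restricted to $|c|\le\|g_{ab}\|_\infty$.
It is then a Lipschitz function of $\mu^{ab}_s(1)$, $\mu^{ab}_s(g_{ab})$ and $\mu^{ab}_s(g_{ab}^2)$.
Lemma~\ref{lm:boundary}(b) gives
\[
\Ex\sup_{s\le2t}\big|\langle\mathcal M\rangle_s-n^{D-1}v(s)\big|=o(k).
\]
Since $\sigma>0$, we have $v'(s)\asymp w(s)$.
Hence $n^{D-1}v(t)\asymp k\to\infty$, and $v(\tau)/v(t)\to1$ in probability.

We use the martingale central limit theorem in the following form~\cite[Chapter~5]{liptser}.
If square-integrable martingales start at zero, have jumps bounded by constants tending to zero, and have terminal predictable quadratic variations tending to one in probability, then their terminal values are asymptotically standard normal.
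Applied to $\mathcal M$ stopped at $\min(\tau,2t)$, it shows that $\mathcal M_\tau/\sqrt{n^{D-1}v(t)}$ is asymptotically standard normal.

\emph{The remainders.}
Each function $\kappa(\cdot,y)$ is bounded and has $\|\nabla\kappa(\cdot,y)\|\le C/n$.
By \eqref{eq:drift} and Lemmas~\ref{lm:count} and~\ref{lm:fluct}(b), uniformly in $y$,
\[
\Ex\sup_{s\le2t}\ip{\kappa(\cdot,y)}{\eta_s^a-\eta_0^a}^2\le C(\sqrt k+n^{D-2}t)^2 .
\]
Also $\|\xi^a\|_2^2\le H=o_P(N)$.
By Cauchy--Schwarz in $y$, the quadratic term in \eqref{eq:expand} is at most
\[
\sqrt{H/N}\cdot O_P(\sqrt k+n^{D-2}t)=o_P(\sqrt k+n^{D-2}t)
\]
in absolute value.
Finally, $\err H=o_P(\sqrt k)$ by \eqref{eq:m}.
Both remainders are absorbed in the stated expansion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Put $z_n=n^{(D-3)/2}\,t/\sqrt{v(t)}$.
By Lemma~\ref{lm:main},
\[
p_k=\Pr\{\Xi_n<-z_n(J+o_P(1))\},
\]
so it suffices to find the limit of $z_n$.

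For $D=3$ we have $z_n=z_3(k/\kc)$ exactly, where $z_3$ is the function in the theorem.
Since $\psi(t)\asymp v(t)\asymp t\sqrt{1+t}$, that function is of order $\min(\theta^{1/2},\theta^{1/6})$.
All three cases follow.

For $D=2$, Lemma~\ref{lm:walk}(c) gives, as $t\to\infty$,
\[
\psi(t)\sim\frac{8\sqrt{2\pi}}3\,|\Gamma|\,\frac{t^{3/2}}{\log t},\qquad v(t)\sim2\sigma^2\psi(t).
\]
Suppose that $n\psi(t)=k\sim\theta N^2/\log^4N$ with $0<\theta<\infty$.
Then $\log t\sim\log N$, and
\[
t\sim\Big(\frac{3\theta}{8\sqrt{2\pi}\,|\Gamma|}\Big)^{2/3}\frac{N}{\log^2N},
\qquad
\sqrt{nv(t)}\sim\sqrt{2\theta}\,\sigma\,\frac{N}{\log^2N}.
\]
The ratio of these is $z_n$, which proves (b).
For every $t$, we have $z_n^2\asymp n^{-1}\min(t,\sqrt t)\log(2+t)$, and the right side increases with $k$.
Comparison with fixed values of $\theta$ shows that $z_n\to0$ when $\theta=0$ and $z_n\to\infty$ when $\theta=\infty$.
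\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
The functions $F_{a,n}$ are $1$-Lipschitz and converge to $F_a$ uniformly on compact sets.
The summands of $\mathcal D(s)$ are therefore bounded, and equal $I_{ab}(x/n)+o(1)$ as $n\to\infty$ and $|Z_s|/n\to0$.
For $s\le2t$ we have $\Ex[|Z_s|;\,|Z_s|>\delta n]\le Cs/(\delta n)=o(\min(s,\sqrt s))$.
By Lemma~\ref{lm:count}, uniformly for $t/2\le s\le2t$,
\[
\mathcal D(s)=n^{D-1}\sum_{a<b}\int_{\Gamma_{ab}}I_{ab}\,\Ex(Z_s\cdot\nu)_+\,dS+o(m_n).
\]
By \eqref{eq:Z} and Definition~\ref{def:jump}, this is at least $cm_n$ for some $c>0$ and all large $n$.

Each $f_{a,n}$ changes by $O(1/n)$ between neighbors in the same lobe, and by $O(1)$ across the $O(n^{D-1})$ boundary edges.
So Lemma~\ref{lm:fluct}(c) applies, and the linear term in \eqref{eq:expand} is at least $cm_n-o_P(m_n)$.
The other two terms are $O(H^2/N+\err H)=o_P(m_n)$.
Hence $\hat W(l_\tau)>\hat W(l_0)$ with probability tending to one.
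\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
For $\omega\in\Z^D$, put $\hat\eta^a(\omega)=N^{-1}\sum_xe^{2\pi\mathrm i\,\omega\cdot x/n}\eta^a(x)$.
The corresponding eigenvalue of $-\Delta$ satisfies $\lambda_\omega\ge16|\omega|^2/n^2$ when $\|\omega\|_\infty\le n/2$.
Fix $a$ and $\omega\ne0$, and let $U=|\hat\eta^a(\omega)|^2\le1$.
A flip changes $\hat\eta^a(\omega)$ by at most $2/N$.
Lemma~\ref{lm:gen}(a) and $B\ge1$ give
\begin{equation}\label{eq:U}
\mathcal LU\le-2\lambda_\omega U+\frac{C\sqrt U}{nN}+\frac{4B}{N^2}
\le-\frac{16}{n^2}U+\frac{CB}{N^2}.
\end{equation}

Start from any labeling with the given lobe sizes, and let $\tau'$ be the time of flip number $k'$, where $k'=O(\km)=o(N^2)$.
We have $\Ex\int_0^{\tau'}B_s\,ds=k'$.
Let $\mathcal S_s$ be the martingale part of $U_s$ plus $CN^{-2}\int_0^sB_r\,dr$.
Then $\Ex\sup_{s\le\tau'}|\mathcal S_s|\le C(\sqrt{k'}/N+k'/N^2)\to0$.
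Solving \eqref{eq:U} pathwise and integrating by parts gives
\begin{equation}\label{eq:decay}
U_{\tau'}\le e^{-16\tau'/n^2}U_0+2\sup_{s\le\tau'}|\mathcal S_s| .
\end{equation}
For fixed $A>0$ and large $n$, Markov's inequality and Lemma~\ref{lm:boundary}(a) give
\begin{equation}\label{eq:slow}
\Pr(\tau'\le An^2)\le\frac1{k'}\int_0^{An^2}\Ex B_s\,ds\le\frac{CA\,\km}{k'},
\end{equation}
with $C$ independent of $A$.

(a) Apply \eqref{eq:decay} and \eqref{eq:slow} to the last $k'=\lceil A^2\km\rceil$ flips.
This gives $\limsup\Ex U(l^{(k)})\le e^{-16A}+C/A$ for every $A$.
So every nonzero Fourier coefficient tends to zero, and the measure $N^{-1}\sum_x\eta^a(x)\delta_{x/n}$ converges weakly in probability to $\rho_a\,dx$.
Both means in $T$ then converge to $\iint\|X(x)-X(y)\|\,dx\,dy$.

(b) Euclidean distance is conditionally negative definite~\cite{schoenberg}.
In the homogeneous model, therefore,
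\[
\|X(x)-X(y)\|=\alpha_0-\sum_{\omega\ne0}\alpha_\omega e^{2\pi\mathrm i\,\omega\cdot(x-y)},\qquad\alpha_\omega\ge0 .
\]
The coefficients are summable, because they have one sign and the function is continuous.
Let $c_a(\omega)$ be the Fourier coefficients of the indicator of $\Omega_a$, and put $\mathcal E=\sum_a\sum_{\omega\ne0}\alpha_\omega|c_a(\omega)|^2$.
The nonzero Fourier coefficients of $f_a$ are $-\alpha_\omega c_a(\omega)$.
Some $f_a$ is not constant, so $\mathcal E>0$.

We have $J=\sum_a\int_{\partial\Omega_a}\nabla f_a\cdot\nu\,dS$, with outward normals.
Smooth $f_a$ by the heat kernel of $\T^D$ and apply the divergence theorem.
Removing the smoothing, by $C^1$ convergence on one side and monotone convergence on the other, gives
\[
J=4\pi^2\sum_a\sum_{\omega\ne0}|\omega|^2\alpha_\omega|c_a(\omega)|^2\ge4\pi^2\mathcal E>0 .
\]

By passing to subsequences, assume that $k/\km\to\vartheta\in[0,\infty]$.
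If $\vartheta=0$, use Theorem~\ref{thm:smooth}(c).
Otherwise note that, uniformly over labelings with the given lobe sizes,
\[
\hat W(l)/N^2=\alpha_0\sum_a\rho_a^2-\mathcal E_n(l)+o(1),
\qquad
\mathcal E_n(l)=\sum_a\sum_{\omega\ne0}\alpha_\omega|\hat\eta^a(\omega)|^2 .
\]
The tails of this series are uniformly small, and $\mathcal E_n(l^{(0)})\to\mathcal E$.
If $\vartheta=\infty$, the proof of (a) gives $\mathcal E_n(l^{(k)})\to0$ in probability, so $p_k\to0$.
If $0<\vartheta<\infty$, apply \eqref{eq:decay} and \eqref{eq:slow} with $k'=k$.
Outside an event of probability $CA/\vartheta+o(1)$, we have $\mathcal E_n(l^{(k)})\le e^{-16A}\mathcal E+o(1)$.
Thus $\limsup p_k\le CA/\vartheta$, and $A>0$ is arbitrary.

(c) Let $\Pi$ be stationary for the flip chain.
The law $\tilde\Pi\propto\Pi/B$ is stationary in continuous time, and we first work under $\tilde\Pi$.
Lemma~\ref{lm:boundary}(a) gives $\Ex B\le CN\gamma(n^2)$.
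Since $\Ex\mathcal LU=0$, \eqref{eq:U} gives $\Ex U\le Cn^2\gamma(n^2)/N\to0$ for each fixed $\omega\ne0$.

Take $s=\epsilon n^2$ with $0<\epsilon<1$ fixed, so that $\gamma(s)\sim\gamma(n^2)$.
Equation \eqref{eq:lift} holds for any initial labeling, with $\Lambda_{ab}$ defined from that labeling.
Sum \eqref{eq:dual} and \eqref{eq:lift} over $a<b$ with $\phi=1$, and use Lemma~\ref{lm:walk}(b).
This gives
\[
\Ex\Big|\frac{B_s}{DN\gamma(n^2)}-1+\frac1N\sum_a\ip{\eta_0^a}{Q_{2s}\eta_0^a}\Big|\le C\sqrt\epsilon+o(1).
\]
By Parseval's identity, with $\omega$ ranging over residues modulo $n$,
\[
N^{-1}\ip{\eta_0^a}{Q_{2s}\eta_0^a}=\sum_\omega e^{-2s\lambda_\omega}|\hat\eta_0^a(\omega)|^2 .
\]
The terms with $|\omega|>A$ total at most $e^{-32\epsilon A^2}$.
Each of the other nonzero terms tends to zero in mean, so the sum converges to $\rho_a^2$ in mean.

The law of $B_s$ does not depend on $\epsilon$.
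Letting $\epsilon\to0$ shows that $B/(DN\gamma(n^2))\to1-\sum_a\rho_a^2$ in $L^1(\tilde\Pi)$.
It follows that $d\Pi/d\tilde\Pi=B/\Ex B\to1$ in $L^1(\tilde\Pi)$, so the same limit holds in probability under $\Pi$.
Finally, $\gamma(n^2)\sim\pi/\log N$ for $D=2$, and $\gamma(n^2)\to\gamma_\infty$ for $D=3$.
\end{proof}

\end{document}
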